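# Sharp Convergence Rates of a Compact Neural Network for the Fused Lasso Signal Approximator

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mohammadi's one-layer network for the fused lasso signal approximator (FLSA) is known to be Lyapunov stable and globally convergent. This paper determines its worst-case error, up to absolute constant factors, for every signal length $n\ge2$, every time $t$, and all positive regularization parameters. Relative to the initial distance from the equilibria, the worst-case output error in the maximum norm has order $e^{-\mu_nt}/\min\{n,\sqrt{1+t}\}$, where $\mu_n=4\sin^2(\pi/(4n-2))$. Hence, from a dual feasible initial state, all samples reach a given accuracy within a time that does not depend on the signal or its length. The worst-case exponent of the state is also found for an arbitrary nonzero penalty matrix. It is at least $\mu_n$ on every simple graph with $n$ vertices, but it is exponentially small in $n$ for trend filtering with an added $\ell_1$ penalty.

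**Index Terms**—Convergence rate, fused lasso, Lyapunov, maximum norm, neural network.

## I. Introduction

The fused lasso signal approximator (FLSA) estimates a sparse and piecewise constant signal from an observation $y\in\mathbb R^n$ [1]. It is the problem

$$\min_x\ \tfrac12\|x-y\|^2+\lambda_1\|x\|_1+\lambda_2\|Dx\|_1 \tag{1}$$

where $\lambda_1,\lambda_2>0$ and $(Dx)_i=x_i-x_{i+1}$ for $1\le i\le n-1$. Fast sequential solvers exist [2]. For parallel and analog computation, Mohammadi [3] introduced a projection network with $n-1$ neurons. His main theorem shows that the network is Lyapunov stable and that its output converges to the solution of (1) from every initial state. It gives no rate, and exponential convergence is obtained in [3] only for $\lambda_1=0$, when the dual objective is strongly convex.

More can be deduced from general theory, because the network is a proximal gradient flow for the dual of (1). Hassan-Moghaddam and Jovanović [4] and Gokhale, Davydov, and Bullo [5] proved exponential convergence of such flows under a proximal Polyak–Łojasiewicz condition. For polyhedral problems, conditions of this kind follow from Hoffman's error bound [6]–[8]. Thus, exponential convergence at some rate is essentially known, at least from feasible initial states. Hoffman constants are characterized in [9] and estimated for lasso-type problems in [10]. Related results include local rates for projected gradient descent [11] and linear-exponential bounds for weakly contracting flows with a locally exponentially stable equilibrium [12].

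These results do not identify the best exponent for the network. In addition, the bounds in [4]–[8] start from a Euclidean distance or an objective gap, and both grow with $n$. They do not show whether a longer signal needs more time before each of its samples is accurate.

Another line of work changes the dynamics to obtain convergence in fixed time, for mixed variational inequalities [13] and for the fused lasso [14]. As noted in [15], the resulting time bounds depend on the problem data. For the lasso, a data-independent bound is obtained in [15] with Newton-type dynamics.

The contributions of this paper are as follows. All of them assume $\lambda_1,\lambda_2>0$.

1) For FLSA, the speed of the state decays at least as fast as $e^{-\mu_nt}$, with prefactor one, where
$$\mu_n=4\sin^2\frac{\pi}{4n-2}.$$
Equality holds for an explicit signal (Theorem 1).
2) For FLSA, the worst-case output error is determined up to absolute constants for all $n$ and $t$. The initial error is measured in $\ell_p$ and the output error in $\ell_q$, where $2\le p\le q\le\infty$ (Theorem 1). In particular, if $\|z(0)\|_\infty\le\lambda_2$, every sample has error $O(\lambda_2/\sqrt{1+t})$, whatever $n$, $y$, and $\lambda_1$ are.
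3) For any nonzero matrix $D$, the worst-case exponent of the state is $\min\{1,\sigma(D)^2\}$. Here $\sigma(D)$ is the least singular value among all nonsingular square submatrices of $D$ (Theorem 2).
4) A standard scalar gain turns the FLSA network into a fixed-time network, whose worst-case settling time is computed exactly (Corollary 3).

Section II recalls the model, and Section III proves the main theorem. Section IV treats other penalty matrices, Section V derives settling times, and Section VI concludes.

## II. Neurodynamic Model

In this section, $D\in\mathbb R^{k\times n}$ is any nonzero matrix. Let $x^*$ be the solution of (1). Let $P_\lambda$ clip each coordinate to $[-\lambda,\lambda]$, and put $K=[-\lambda_2,\lambda_2]^k$ and $W=[-\lambda_1,\lambda_1]^n$. Norms without a subscript are Euclidean or spectral. The network of [3] reads as follows.

*State Equation*

$$\dot z=-r(z),\qquad r(z)=z-P_{\lambda_2}\big(z+Dx(z)\big). \tag{2}$$

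*Output Equation*

$$x(z)=y-D^Tz-w(z),\qquad w(z)=P_{\lambda_1}(y-D^Tz). \tag{3}$$

The map $r$ is globally Lipschitz, so each initial state has a unique trajectory on $[0,\infty)$. We write $x(t)$ and $r(t)$ for $x(z(t))$ and $r(z(t))$.

The function $\frac12\|x(z)\|^2=\min_{w\in W}\frac12\|y-D^Tz-w\|^2$ is convex with gradient $-Dx(z)$. Its minimizers on $K$ are therefore the equilibria of (2). The penalty in (1) is the support function of $W+D^TK$. By Moreau's decomposition, $y-x^*$ is the projection of $y$ onto that set. Hence, the set of equilibria is the nonempty polytope

$$Z^*=\{z\in K:\ y-x^*-D^Tz\in W\}, \tag{4}$$

and $x(z)=x^*$ on $Z^*$. Let $d_p(z)$ denote the $\ell_p$ distance from $z$ to $Z^*$.

For $y=0$, the set $Z^*$ contains a neighborhood of the origin. The uniqueness of the equilibrium in [3, Th. 1] should thus be read as saying that each trajectory has one limit. In particular, the network is not a strict contraction in general.

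For $z^*\in Z^*$, set

$$v(t)=z(t)-r(t)\in K,\qquad \tilde z(t)=z(t)-e^{-t}\big(z(0)-z^*\big). \tag{5}$$

Then $\dot{\tilde z}=v-\tilde z$ and $\tilde z(0)=z^*$. So $\tilde z(t)$ is an average of points of $K$, and $\tilde z(t)\in K$ even if $z(0)\notin K$.

## III. Stability Analysis

The proof of the main theorem has three parts: decay of the speed (Lemma 3), a local estimate of the output error (Lemmas 4–6), and explicit slow trajectories (Lemma 7). In this section, $C$ and $c$ denote positive absolute constants whose values may change from line to line.

**Definition 1 (Increments):** For two states $z,z'$, put

$$u=z-z',\quad \xi=x(z)-x(z'),\quad g=-D\xi,\quad s=r(z)-r(z').$$

If $z'\in Z^*$, then $\xi=x-x^*$ and $s=r$. In that case, also put

$$\omega_j=\lambda_1|x_j^*|-x_j^*w_j(z)\ge0,\qquad b_j=\tfrac12\xi_j^2+\omega_j .$$

**Lemma 1:** For any matrix $D$:

1) $\xi_j=-a_j(D^Tu)_j$ for some $a_j\in[0,1]$;
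2) $(s_i-g_i)(u_i-s_i)\ge0$, that is, $s_i$ lies between $g_i$ and $u_i$;
3) if $z'\in Z^*$, then $-\xi_j(D^Tu)_j\ge\xi_j^2+\omega_j$;
4) if $z'\in Z^*$ and $z$ follows (2), then $\dot b_j=\xi_j(D^Tr)_j$.

*Proof:* The scalar maps $P_\lambda$ and $I-P_\lambda$ are nondecreasing, which gives 1). It also gives 2), because $u-s$ and $s-g$ are the increments of $P_{\lambda_2}$ and $I-P_{\lambda_2}$ at the argument $z+Dx(z)$.

For 3), let $w^*=w(z')$, so that $-D^Tu=\xi+w-w^*$. Since $x_jw_j=\lambda_1|x_j|$ and $x_j^*w_j^*=\lambda_1|x_j^*|$,
$$\xi_j(w_j-w_j^*)=x_j(w_j-w_j^*)+\omega_j\ge\omega_j.$$

For 4), let $\eta=y-D^Tz$. Up to a constant, $b_j=\frac12x_j^2-x_j^*\eta_j$. Its derivative in $\eta_j$ is $\xi_j$, and $\dot\eta=D^Tr$. ■

For the rest of this section, $D$ is the first-difference matrix and $n\ge2$. Vectors indexed by the neurons $1,\dots,n-1$ are extended by zero to the indices $0$ and $n$. Sample $j$ is viewed as a *link* joining $j-1$ and $j$. Thus,

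$$\xi_j=a_j(u_{j-1}-u_j),\qquad g_i=\xi_{i+1}-\xi_i\quad(1\le i\le n-1). \tag{6}$$

The sequence $\mu_n$ is decreasing and satisfies $n^{-2}\le\mu_n\le\pi^2/(2n-1)^2$. Also, $\mu_2=1$, $\mu_3<\frac12$, and $\mu_4<\frac14$. The next lemma records two standard eigenvalues of the path.

**Lemma 2:** Let $\alpha\in\mathbb R^m$ and $Q(\alpha)=\sum_{i<m}(\alpha_{i+1}-\alpha_i)^2$.

1) The least eigenvalue of the form $\alpha_1^2+Q(\alpha)$ is $\mu_{m+1}$, with eigenvector $\alpha_i=\sin\frac{i\pi}{2m+1}$.
2) If $\sum_i\alpha_i=0$, then $Q(\alpha)\ge4\sin^2(\frac{\pi}{2m})\|\alpha\|^2\ge\mu_{m+1}\|\alpha\|^2$.

**Lemma 3:** Along every trajectory, $e^{\mu_nt}\|r(t)\|$ is nonincreasing.

*Proof:* Choosing one affine branch of each scalar clipping in (2) and (3) covers the state space by finitely many closed polyhedra. Fix $t$. One of these polyhedra contains $z(t)-\tau r(t)$ for all small $\tau\ge0$. Since $r$ is Lipschitz, the right derivative of $r(t)$ is $-Jr$, where $J$ is the linear part of $r$ for this choice of branches. It suffices to prove
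$$r^TJr\ge\mu_n\|r\|^2. \tag{7}$$

Let $\chi_j\in\{0,1\}$ be the slope of the chosen branch of $I-P_{\lambda_1}$ at link $j$. If $\chi_j=0$, then $x_j=0$. Call a neuron *free* if its branch of $P_{\lambda_2}$ is the identity, and *saturated* otherwise. A saturated neuron has $(Jr)_i=r_i$. A free neuron has
$$r_i=x_{i+1}-x_i,\qquad (Jr)_i=\chi_i(r_i-r_{i-1})+\chi_{i+1}(r_i-r_{i+1}).$$

A *segment* is a maximal run $I$ of free neurons joined by links with $\chi_j=1$. It contributes $Q(r_I)$ to $r^TJr$, plus one term for each of its two outer links. If $\alpha$ is the value of $r$ at that end of the segment, the term is

- $0$, if the link has $\chi_j=0$;
- $\alpha^2$, if $\chi_j=1$ and the link leads to $0$ or $n$;
- $\alpha^2-\alpha\beta$, if $\chi_j=1$ and the link leads to a saturated neuron at which $r$ equals $\beta$.

Consider a saturated neuron with $\nu\in\{0,1,2\}$ links of the third kind. Of its contribution $\beta^2$, keep $\mu_n\beta^2$ for (7). If $\nu\ge1$, divide the remainder equally among these links. In that case $n\ge\nu+2$, so $\mu_n\le1/(2\nu)$. The term of each such link becomes
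$$\alpha^2-\alpha\beta+\frac{1-\mu_n}{\nu}\beta^2\ \ge\ \Big(1-\frac{\nu}{4(1-\mu_n)}\Big)\alpha^2\ \ge\ \frac{\alpha^2}{\nu+1}.$$
The segment at this link has at most $n-1-\nu$ neurons. The lower bound $\alpha^2/(\nu+1)$ and this bound on the length also hold for a link of the second kind, with $\nu=0$. All end terms are now nonnegative.

Suppose that a segment $I$ has an end of the second or third kind. Extend $r_I$ beyond that end by $\nu$ entries that interpolate linearly between $\alpha$ and $0$. The $\nu+1$ new squared differences sum to $\alpha^2/(\nu+1)$, and the extended vector has at most $n-1$ entries. By Lemma 2-1), the segment contributes at least $\mu_n\|r_I\|^2$.

Otherwise, $x$ vanishes on both outer links, so $\sum_{i\in I}r_i=\sum_{i\in I}(x_{i+1}-x_i)=0$. Lemma 2-2) then gives the same bound. Summation over the segments and the saturated neurons proves (7). ■

To remove the dependence on $n$, the error is localized with slowly varying weights, as is customary for heat kernels [16].

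**Definition 2 (Slow Weights):** Let $4\le L\le\infty$. Positive numbers $\rho_0,\dots,\rho_n$ are *$L$-slow* if $|\log(\rho_j/\rho_{j-1})|\le1/L$ for all $j$. Write $\langle\alpha,\beta\rangle_\rho=\sum_i\rho_i\alpha_i\beta_i$ and $\|\alpha\|_\rho^2=\langle\alpha,\alpha\rangle_\rho$.

Adjacent slow weights have ratio at least $e^{-1/4}>3/4$. By Lemma 1 and (6),

$$\|g\|_\rho\le C\|\xi\|_\rho,\qquad \|\xi\|_\rho+\|s\|_\rho\le C\|u\|_\rho. \tag{8}$$

**Lemma 4:** For $L$-slow weights and any two states, let $G=\sum_j\rho_j\xi_j(u_{j-1}-u_j)$. Then $G\ge\|\xi\|_\rho^2$ and
$$\langle u,s\rangle_\rho\ge\tfrac16G-L^{-2}\|u\|_\rho^2 .$$

*Proof:* The first claim follows from (6). By Lemma 1-2), $u_is_i\ge\min\{u_ig_i,u_i^2\}$. Say that a neuron has type I if $u_ig_i\le u_i^2$, and type II otherwise. The indices $0$ and $n$ have type II. For type I, split the minimum between links $i$ and $i+1$ according to
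$$u_ig_i=a_iu_i(u_i-u_{i-1})+a_{i+1}u_i(u_i-u_{i+1}).$$
For type II, give $u_i^2/2$ to each link.

Fix a link $j$ and put $a=a_j$. Let $\alpha,\beta$ be the values of $u$ at its ends, and let $\rho,\rho'$ be the corresponding weights. If both ends have type II, the link receives
$$\tfrac12(\rho\alpha^2+\rho'\beta^2)\ge\tfrac14a\min\{\rho,\rho'\}(\alpha-\beta)^2.$$
If only the end with value $\alpha$ has type I, it receives
$$a\rho\alpha(\alpha-\beta)+\tfrac12\rho'\beta^2\ge a\rho\big(\alpha^2-\alpha\beta+\tfrac38\beta^2\big)\ge\tfrac14a\rho(\alpha-\beta)^2.$$
If both ends have type I, take $\beta=u_j$. The link receives
$$a(\alpha-\beta)(\rho\alpha-\rho'\beta)\ge\tfrac12a\rho(\alpha-\beta)^2-\frac{(\rho-\rho')^2}{2\rho}\beta^2,$$
where $(\rho-\rho')^2/(2\rho)\le\rho'(\cosh(1/L)-1)\le\rho'L^{-2}$.

In every case, the link receives at least $\frac16\rho_ja_j(u_{j-1}-u_j)^2-L^{-2}\rho_ju_j^2$. Summing over $j$ completes the proof. ■

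The next lemma adapts Brezis's regularization argument for gradient flows [17], in which the energy inequality is multiplied by $t$. Here the dual objective contains a linear term with coefficient $Dx^*$, which can be arbitrarily large, and the state may lie outside $K$. Both difficulties are handled by evaluating that term at $\tilde z$ instead of $z$.

**Lemma 5:** Let $T\ge0$ and $L=4\sqrt{1+T}$, and let the weights be $L$-slow. For every trajectory and every $z^*\in Z^*$,
$$L^2\|x(T)-x^*\|_\rho^2+L^4\|r(T)\|_\rho^2\le CE,\qquad E=\|z(0)-z^*\|_\rho^2 .$$

*Proof:* By Lemma 4, the difference of any two trajectories satisfies
$$\tfrac{d}{dt}\|u\|_\rho^2\le-\tfrac13G+2L^{-2}\|u\|_\rho^2. \tag{9}$$
Apply Grönwall's inequality to $z(t+\tau)-z(t)$, divide by $\tau^2$, and let $\tau\to0$. Since $T\le L^2$, this gives
$$\|r(T)\|_\rho\le C\|r(t)\|_\rho\qquad(0\le t\le T). \tag{10}$$
From now on, take $z'=z^*$. Then (9) gives
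$$\sup_{t\le T}\|u(t)\|_\rho^2+\int_0^TG\,dt\le CE. \tag{11}$$
For $T\le1$, the lemma follows from (8) and (11). Assume $T>1$, put $h^*=-Dx^*$, and define
$$B=\sum_j\rho_jb_j,\qquad \Gamma=\langle h^*,\tilde z-z^*\rangle_\rho .$$

By Lemma 1-3), $\frac12\|\xi\|_\rho^2\le B\le G$. Lemma 1-4) and summation by parts give
$$\begin{aligned}\dot B&=-\langle g,r\rangle_\rho+\sum_i(\rho_i-\rho_{i+1})r_i\xi_{i+1}\\&\le-\langle g,r\rangle_\rho+\tfrac12\|r\|_\rho^2+CL^{-2}G.\end{aligned} \tag{12}$$

Next, $z^*=P_{\lambda_2}(z^*-h^*)$ and $v=P_{\lambda_2}(z-h^*-g)$. For every $\zeta\in[-\lambda_2,\lambda_2]$, the scalar projection inequality yields
$$h_i^*(\zeta-z_i^*)\ge0,\qquad h_i^*(v_i-\zeta)\le(r_i-g_i)(v_i-\zeta). \tag{13}$$
Hence $\Gamma\ge0$. Moreover, $\Gamma(0)=0$ and $\dot\Gamma=\langle h^*,v-\tilde z\rangle_\rho$.

The second inequality in (13) is used twice. First take $\zeta=\tilde z_i$. Since $v-\tilde z=-r+e^{-t}u(0)$, (8) and (11) give
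$$\dot\Gamma\le-\|r\|_\rho^2+\langle g,r\rangle_\rho+Ce^{-t}E.$$
Adding (12) gives
$$\dot B+\dot\Gamma\le-\tfrac12\|r\|_\rho^2+CL^{-2}G+Ce^{-t}E. \tag{14}$$

Now take $\zeta=z_i^*$. Since $v-z^*=u-r$,
$$\dot\Gamma+\Gamma\le\langle r-g,u-r\rangle_\rho\le-\tfrac12\tfrac d{dt}\|u\|_\rho^2+\tfrac14\|g\|_\rho^2-\langle g,u\rangle_\rho .$$
Here $\|g\|_\rho^2\le CG$. Summation by parts and $G\ge\|\xi\|_\rho^2$ give
$$\langle g,u\rangle_\rho=G+\sum_j(\rho_{j-1}-\rho_j)\xi_ju_{j-1}\ge-CL^{-2}\|u\|_\rho^2 .$$
Integrating and using (11), we obtain $\int_0^T\Gamma\,dt\le CE$. Also, $\int_0^TB\,dt\le\int_0^TG\,dt\le CE$.

Finally, multiply (14) by $t$ and integrate by parts:
$$T(B+\Gamma)(T)+\tfrac12\int_0^Tt\|r\|_\rho^2\,dt\le\int_0^T(B+\Gamma)\,dt+CE\le CE.$$
By (10), the left side is at least $\frac12T\|\xi(T)\|_\rho^2+cT^2\|r(T)\|_\rho^2$. Since $L^2\le32T$, the lemma follows. ■

Lemma 5 controls only a local average of the output error. The next lemma shows that a large error at one sample must persist over a whole interval, unless the state is moving quickly nearby.

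**Lemma 6:** Let $z$ be any state and $\xi=x(z)-x^*$. For every sample $j$ and every integer $m\ge1$,
$$|\xi_j|\le2\sum_{|i-j|\le m}|r_i|+\frac2m\sum_{|i-j|\le m}|\xi_i|,$$
where the sums run over existing indices.

*Proof:* Take $z'\in Z^*$. Put $\theta=u-r$ and $S=\sum_{|i-j|\le m}|r_i|$. Only (6) and Lemma 1-2) are used below, and both are invariant under a change of sign of $(u,\xi,g,r)$. We may therefore assume that $\xi_j>2S$. Two facts are needed.

(a) If $\xi_i>S$ and both $i-1$ and $i$ lie within distance $m$ of $j$, then $\theta_{i-1}>\theta_i$. Indeed, (6) gives $u_{i-1}-u_i\ge\xi_i>|r_{i-1}|+|r_i|$.

(b) If $\theta_i<0$, then $\xi_{i+1}\ge\xi_i-|r_i|$. If $\theta_i>0$, then $\xi_i\ge\xi_{i+1}-|r_i|$. In both cases $1\le i\le n-1$, because $\theta_0=\theta_n=0$, and the claim follows from $(r_i-g_i)\theta_i\ge0$.

By (a), either $\theta_j<0$ or $\theta_{j-1}>0$. In the first case, apply (b) and (a) alternately while moving to the right. By induction, for $i=j,\dots,j+m-1$, the index $i$ exists, $\theta_i<0$, and
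$$\xi_i\ge\xi_j-\sum_{l=j}^{i-1}|r_l|\ge\xi_j-S>S.$$
In the second case, the same induction to the left gives $\theta_{i-1}>0$ and $\xi_i\ge\xi_j-S$ for $i=j,\dots,j-m+1$. Either way, $m$ entries of $\xi$ in the window exceed $\xi_j/2$. ■

**Lemma 7:** Let $1\le m\le n-1$ and $\varepsilon=\min\{\lambda_1,\lambda_2\}$. Define $f_i=\sin\frac{i\pi}{2m+1}$ for $0\le i\le m$ and $f_i=0$ for $i>m$. Let $\mathbf 1_m$ be the indicator of the first $m$ samples, and take
$$y=\lambda_1\mathbf 1_m+\varepsilon D^Tf,\qquad z(0)=0.$$
Then $z(t)=\varepsilon(1-e^{-\mu_{m+1}t})f$ and $x^*=0$. Moreover, for $1\le p,q\le\infty$,
$$\|x(t)\|_q\ge\tfrac{\sqrt3}2\varepsilon m^{1/q-1}e^{-\mu_{m+1}t},\qquad 0<d_p(0)\le\varepsilon m^{1/p}.$$

*Proof:* Write $\mu=\mu_{m+1}\le1$. Along the proposed curve,
$$y-D^Tz=\lambda_1\mathbf 1_m+\varepsilon e^{-\mu t}D^Tf.$$
The first $m$ entries of $D^Tf$ are positive, the next is $-f_m\in[-1,0]$, and the others vanish. Hence $x_j=\varepsilon e^{-\mu t}(f_j-f_{j-1})$ for $j\le m$, and $x_j=0$ otherwise.

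By Lemma 2-1), $Dx=\mu\varepsilon e^{-\mu t}f$. Thus, $z+Dx=\varepsilon(1-(1-\mu)e^{-\mu t})f\in K$, and so $-r=Dx=\dot z$. The curve therefore solves (2). Its limit $\varepsilon f$ is an equilibrium with output $0$. The bounds follow from $\|x(t)\|_1=\varepsilon e^{-\mu t}f_m$, the inequality $f_m\ge\sqrt3/2$, and Hölder's inequality. ■

The main result can now be stated.

**Theorem 1:** Let $D$ be the first-difference matrix, $n\ge2$, and $\lambda_1,\lambda_2>0$. Put $\ell(t)=\min\{n,\sqrt{1+t}\}$. The following statements hold with absolute constants $C,c>0$.

1) Every equilibrium of (2) is Lyapunov stable. For every $y$ and $z(0)$, the state converges to some $z_\infty\in Z^*$, and for all $t\ge0$,
$$\|\dot z(t)\|\le e^{-\mu_nt}\|\dot z(0)\|,\qquad \|z(t)-z_\infty\|\le Ce^{-\mu_nt}d_2(z(0)). \tag{15}$$
2) For every $y$, $z(0)$, $t\ge0$, and $2\le p\le q\le\infty$,
$$\|x(t)-x^*\|_q\le C\,\frac{e^{-\mu_nt}}{\ell(t)^{1+1/p-1/q}}\,d_p(z(0)). \tag{16}$$
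3) These bounds are sharp for all $n,\lambda_1,\lambda_2$, already with $z(0)=0\notin Z^*$. For one signal, the first inequality in (15) is an equality at all times. For each $t\ge0$, there is a signal for which the reverse of (16) holds with $c$ in place of $C$.

*Proof:* 1) By (9) with constant weights and $L=\infty$, the distance to any fixed equilibrium is nonincreasing. This proves stability. Lemma 3 gives the first bound in (15). So the trajectory has finite length and converges to an equilibrium $z_\infty$, with $\|z(t)-z_\infty\|\le\|r(t)\|/\mu_n$.

Recall that $1\le n^2\mu_n\le C$. For $t\le n^2$, the second bound in (15) follows from $\|z(t)-z_\infty\|\le2d_2(z(0))$. For $t>n^2$, Lemma 5 with constant weights gives $\|r(n^2)\|\le Cn^{-2}d_2(z(0))$. By Lemma 3,
$$\|z(t)-z_\infty\|\le n^2e^{-\mu_n(t-n^2)}\|r(n^2)\|\le Ce^{-\mu_nt}d_2(z(0)).$$

2) Fix $t$, a sample $j$, and $z^*\in Z^*$. Take $L=4\sqrt{1+t}$, $\rho_i=e^{-|i-j|/L}$, and $m=\lceil L\rceil$. Then $\rho_i\ge e^{-2}$ for $|i-j|\le m$. Lemma 6, the Cauchy–Schwarz inequality, and Lemma 5 give
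$$\begin{aligned}|x_j(t)-x_j^*|^2&\le C\big(L\|r(t)\|_\rho^2+L^{-1}\|\xi(t)\|_\rho^2\big)\\&\le CL^{-3}\sum_ie^{-|i-j|/L}\,|z_i(0)-z_i^*|^2 .\end{aligned} \tag{17}$$
The last sum is a convolution. Let $1/\gamma=1+2/q-2/p\in[0,1]$. The kernel has $\ell_\gamma$ norm at most $CL^{1/\gamma}$. Young's inequality from $\ell_{p/2}$ to $\ell_{q/2}$, followed by minimization over $z^*$, yields
$$\|x(t)-x^*\|_q\le CL^{-1-1/p+1/q}d_p(z(0)). \tag{18}$$
This proves (16) for $t\le n^2$.

For $t>n^2$, apply (18) with exponents $(2,\infty)$ on the interval $[t-n^2,t]$, and then use (15):
$$\|x(t)-x^*\|_\infty\le Cn^{-3/2}d_2(z(t-n^2))\le Cn^{-3/2}e^{-\mu_nt}d_2(z(0)).$$
Now (16) follows from $\|\cdot\|_q\le n^{1/q}\|\cdot\|_\infty$ and $d_2\le n^{1/2-1/p}d_p$.

3) Lemma 7 with $m=n-1$ gives equality in the first bound of (15). For a given $t$, use Lemma 7 with $m=\min\{n-1,\lceil\sqrt{1+t}\,\rceil\}$. Then $m\le2\ell(t)$ and
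$$\|x(t)-x^*\|_q\ge\tfrac{\sqrt3}2m^{-1-1/p+1/q}e^{-\mu_{m+1}t}d_p(0).$$
Either $\mu_{m+1}=\mu_n$, or $m^2\ge t$ and $\mu_{m+1}t\le\pi^2/4$. In both cases $e^{-\mu_{m+1}t}\ge ce^{-\mu_nt}$, which completes the proof. ■

## IV. Extension to Other Problems

The network (2) solves (1) for any nonzero $D\in\mathbb R^{k\times n}$. This covers weighted differences, graphs, and trend filtering [18], each with an added $\ell_1$ penalty. Write $D_{F,A}$ for the submatrix with rows $F$ and columns $A$, and define

$$\sigma=\sigma(D)=\min\{\sigma_{\min}(D_{F,A}):\ D_{F,A}\text{ is square and nonsingular}\}.$$

The following lemma is a version of Hoffman's bound [6], with a constant of the type studied in [9]. The standard proof is included for completeness.

**Lemma 8:** Every state $z$ satisfies
$$\sigma d_2(z)\le\|x(z)-x^*\|+2\|D\|\operatorname{dist}(z,K).$$

*Proof:* First let $z\in K\setminus Z^*$. Let $z^*$ be its projection onto $Z^*$, and use Definition 1 with $z'=z^*$ and $w^*=w(z^*)$. By (4), $u=\nu-D\eta$, where $\nu$ is normal to $K$ at $z^*$ and $\eta$ is normal to $W$ at $w^*$. Hence,
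$$\|u\|^2\le-\eta^TD^Tu=\eta^T(\xi+w-w^*)\le\eta^T\xi .$$
In particular, $\eta\ne0$.

By Carathéodory's theorem, we may assume that the unit vectors indexed by $\operatorname{supp}\nu$ and the columns of $D$ indexed by $A=\operatorname{supp}\eta$ are together linearly independent. Then $D_{F,A}$ is square and nonsingular for some $F$ disjoint from $\operatorname{supp}\nu$. So $\|u\|\ge\|D_{F,A}\eta_A\|\ge\sigma\|\eta\|$, and therefore $\sigma\|u\|\le\|\xi\|$.

For general $z$, apply this bound to the projection of $z$ onto $K$. The claim follows because $x(\cdot)$ is $\|D\|$-Lipschitz and $\sigma\le\|D\|$. ■

**Theorem 2:** Let $D\neq0$ and $\lambda_1,\lambda_2>0$.

1) If $0<\mu<1$ and $\mu\le\sigma^2$, every trajectory converges to some $z_\infty\in Z^*$, and
$$\|z(t)-z_\infty\|+\|x(t)-x^*\|\le C_{D,\mu}\,e^{-\mu t}d_2(z(0)),$$
where $C_{D,\mu}$ depends only on $D$ and $\mu$.
2) For some $y$, $z(0)$, and $c_0>0$, one has $\|x(t)-x^*\|=c_0e^{-\sigma^2t}$ for all $t$. For some other choice of these, $d_2(z(t))\ge c_0e^{-t}$ for all $t$.

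Since $\|x-x^*\|\le\|D\|d_2(z)$, the worst-case exponent of the state is exactly $\min\{1,\sigma^2\}$.

*Proof:* 1) Here $C$ may depend on $D$ and $\mu$. At each time, let $z'$ be the projection of $z$ onto $Z^*$. Put $d=\|u\|=d_2(z)$, $d_0=d_2(z(0))$, and $\omega=\sum_j\omega_j$. Consider
$$V=\tfrac12\|\xi\|^2+\omega+\tfrac12(1-2\mu)d^2 .$$
This modifies the Lyapunov function of [3], [19], which corresponds to $\mu=0$ and a fixed $z'$.

The gradient of $\frac12d^2$ is $u$, and $\xi$ and $\omega$ do not depend on the choice of $z'\in Z^*$. By Lemma 1-4), $\dot V=-(g+(1-2\mu)u)^Tr$. Expansion verifies the identity
$$(g+(1-2\mu)u)^Tr=g^Tu-\mu^2d^2+(r-g)^T(u-r)+\|r-\mu u\|^2 .$$
By Lemma 1, the third term on the right is nonnegative and $g^Tu\ge\|\xi\|^2+\omega$. Therefore,
$$\dot V+2\mu V\le(1-\mu)(\mu d^2-\|\xi\|^2)+(2\mu-1)\omega. \tag{19}$$

By (5), $\operatorname{dist}(z(t),K)\le e^{-t}d_0$. Put $\delta=2\|D\|e^{-t}d_0$. Lemma 8 gives $\sqrt\mu\,d\le\|\xi\|+\delta$, so
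$$\mu d^2-\|\xi\|^2\le2d\delta,\qquad V\ge\tfrac12(1-\mu)d^2-d\delta. \tag{20}$$
Also, $\|\xi\|^2+\omega\le g^Tu\le\|D\|^2d^2$, and hence $V(0)\le Cd_0^2$.

Set $Y=e^{\mu t}d$. Multiply (19) by $e^{2\mu t}$, integrate, and use (20). After the products $d_0Y$ are split by Young's inequality, the result is
$$Y(t)^2\le Cd_0^2+C\int_0^t\Big(e^{-(1-\mu)\tau}+(2\mu-1)_+\frac{\omega}{d^2}\Big)Y^2\,d\tau, \tag{21}$$
where $\omega/d^2$ is read as $0$ when $d=0$. If $\mu\le\frac12$, Grönwall's inequality gives $Y\le Cd_0$.

If $\mu>\frac12$, it remains to show that $\int_0^\infty\omega/d^2\,d\tau\le C$. The case $\mu=\frac12$ applies from any starting time, so
$$d(t)\le Ce^{-(t-\tau)/2}d(\tau)\qquad(\tau\le t).$$
If $\omega_j>0$, then $x_j^*\ne0$ and $x_jx_j^*\le0$, which implies $|x_j^*|\le\|D\|d$. For each $j$ with $\omega_j\not\equiv0$, let $\tau_j<\infty$ be the last time at which $|x_j^*|\le\|D\|d$. Then $\omega_j=0$ after $\tau_j$. For $\tau\le\tau_j$,
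$$\omega_j(\tau)\le|x_j^*|\,\|D\|\,d(\tau)\le\|D\|^2d(\tau_j)d(\tau)\le Ce^{-(\tau_j-\tau)/2}d(\tau)^2 .$$
Summing over $j$ bounds the integral, and (21) again gives $Y\le Cd_0$.

Finally, $\|r\|+\|\xi\|\le Cd\le Ce^{-\mu t}d_0$. Integration of $\dot z=-r$ over $[t,\infty)$ proves 1).

2) Let $N=D_{F,A}$ attain $\sigma$. Choose $f\ne0$, supported on $F$, with $NN^Tf_F=\sigma^2f_F$. Let $\varphi$ equal $N^Tf_F$ on $A$ and zero elsewhere. Then $\varphi\ne0$ and $(D\varphi)_F=\sigma^2f_F$. With $\operatorname{sign}0=0$ and a small $\varepsilon>0$, set
$$z_i^*=\begin{cases}0,&i\in F\\ \lambda_2\operatorname{sign}(D\varphi)_i,&i\notin F\end{cases}\qquad y=D^Tz^*+\lambda_1\operatorname{sign}\varphi .$$
Along $z(t)=z^*-\varepsilon e^{-\sigma^2t}f$, the output is $x(t)=\varepsilon e^{-\sigma^2t}\varphi$. On $F$, the vector $z+Dx$ is not clipped, so $-r_F=(Dx)_F=\dot z_F$. Outside $F$, it projects to $z^*$, so $r_i=0=\dot z_i$. Thus, $z(t)$ solves (2) and $x^*=0$, which proves the first claim.

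For the second claim, choose $\bar x$ and $i$ with $(D\bar x)_i\ne0$. Put $z^*=\lambda_2\operatorname{sign}(D\bar x)$ and $y=\bar x+\lambda_1\operatorname{sign}\bar x+D^Tz^*$. Then $z^*$ is an equilibrium with output $\bar x$, and every equilibrium has $i$th coordinate $z_i^*$. Near $z^*$, one has $r_i(z)=z_i-z_i^*$. By 1), a trajectory that starts close enough to $z^*$ stays in this neighborhood. If $z_i(0)\ne z_i^*$, it satisfies $d_2(z(t))\ge e^{-t}|z_i(0)-z_i^*|>0$. ■

The exponent behaves very differently for first and second differences.

**Corollary 1:**

1) Let $D$ be the oriented incidence matrix of a simple graph with $n$ vertices and at least one edge. Then $\sigma(D)^2\ge\mu_n$, with equality if and only if the graph has a Hamiltonian path.
2) Let $D$ be the second-difference matrix and $n\ge6$. Then $\sigma(D)^2\le16^{-\lfloor(n-1)/5\rfloor}$.

*Proof:* 1) Let $N=D_{F,A}$ be nonsingular of order $m$. Since $D$ annihilates constants, $m\le n-1$. Merge the vertices outside $A$ into one root. Nonsingularity means that $F$ is a spanning tree of the resulting graph. The $(i,j)$ entry of $(N^TN)^{-1}$ counts the edges shared by the paths from $i$ and $j$ to the root.

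Number the vertices of $A$ by nondecreasing depth. This entry is then at most $\min\{i,j\}$. The matrix $M=(\min\{i,j\})_{i,j\le n-1}$ is the inverse of the matrix of the form in Lemma 2-1), so $\|M\|=1/\mu_n$. By the Perron–Frobenius theorem, $\|(N^TN)^{-1}\|\le1/\mu_n$, with equality exactly when $(N^TN)^{-1}=M$. This happens exactly when $m=n-1$ and $F$ is a Hamiltonian path starting at the root.

2) Index the rows by $2\le i\le n-1$, so that $(Dx)_i=-x_{i-1}+2x_i-x_{i+1}$. Let $m=\lfloor(n-1)/5\rfloor$, and take
$$F=\{2\le i\le5m:\ i\not\equiv1\ (\mathrm{mod}\ 5)\},\qquad A=F+1.$$
Then $D_{F,A}$ is triangular with diagonal entries $-1$, so it is nonsingular. Define
$$(\varphi_{5l+1},\dots,\varphi_{5l+6})=(-4)^l(1,0,-1,-2,-3,-4),\qquad0\le l<m,$$
and set any remaining entries to zero. This vector is supported on $A\cup\{1\}$ and satisfies $(D\varphi)_F=0$. Hence $\|D_{F,A}\varphi_A\|=1$, while $\|\varphi_A\|\ge4^m$. ■

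For example, a rectangular image grid with $n\ge2$ pixels has the same worst-case exponent as a chain of length $n$.

These slow rates depend on the presence of the $\ell_1$ term. If $\lambda_1=0$ and $D$ has full row rank, then $\xi=-D^Tu$. The proof of Theorem 2-1) then applies with $\sigma^2$ replaced by the least eigenvalue of $DD^T$. For first differences, this eigenvalue is $4\sin^2(\pi/(2n))$, which is asymptotic to $4\mu_n$. For second differences, it is at least a constant times $n^{-4}$, since $D$ is a product of two first-difference matrices up to sign. Thus, any $\lambda_1>0$ changes the worst-case exponent for trend filtering from polynomially small to exponentially small.

## V. Complexity of the Neural Solution

Let $D$ again be the first-difference matrix, and let $C,c$ be absolute constants. One evaluation of $r$ takes $O(n)$ operations, which can be performed in parallel [3]. Theorem 1 bounds the time for which the network must run.

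**Corollary 2:** If $z(0)\in K$, then for all $n$, $y$, and $t\ge0$,
$$\|x(t)-x^*\|_\infty\le\frac{C\lambda_2}{\sqrt{1+t}} .$$
For $\epsilon>0$, this error is at most $\epsilon$ whenever
$$t\ge C\min\Big\{\frac{\lambda_2^2}{\epsilon^2},\ n^2\log\Big(2+\frac{\lambda_2}{n\epsilon}\Big)\Big\}.$$

*Proof:* Since $Z^*\subseteq K$, we have $d_\infty(z(0))\le2\lambda_2$. The first bound is (18) with $p=q=\infty$, and it gives the first term of the minimum. For $t\ge n^2$, (16) bounds the error by $C\lambda_2n^{-1}e^{-t/n^2}$, which gives the second term. ■

The order of the first bound cannot be improved when $\lambda_1\ge\lambda_2$ and $t\le n^2$. In that range, the signal used in Theorem 1-3) has error at least $c\lambda_2/\sqrt{1+t}$ from $z(0)=0$.

Lemma 3 also determines the effect of the gains used in fixed-time control [13], [20]. For $\kappa>0$, consider

$$\dot z=-\kappa\big(\|r(z)\|^{-1/2}+\|r(z)\|^{1/2}\big)\,r(z), \tag{22}$$

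with right-hand side zero on $Z^*$. This network still has $n-1$ neurons, although its gain is shared by all of them. The arctangent integral below is standard in this setting; see [15, Prop. 2.5].

**Corollary 3:** Every solution of (22) reaches an equilibrium no later than
$$\frac{2}{\kappa\mu_n}\arctan\sqrt{\|r(z(0))\|}$$
and remains there. The supremum of the settling time over $y$, $z(0)$, and $\lambda_1,\lambda_2>0$ is exactly $\pi/(\kappa\mu_n)$.

*Proof:* Outside $Z^*$, a solution of (22) is a reparametrized trajectory $z(\tau)$ of (2). Put $R(\tau)=\|r(z(\tau))\|$. By Lemma 3, $R'\le-\mu_nR$ almost everywhere. The time needed to traverse the whole trajectory is therefore
$$\int_0^\infty\frac{d\tau}{\kappa(R^{-1/2}+R^{1/2})}\le\frac1{\kappa\mu_n}\int_0^{R(0)}\frac{dR}{\sqrt R\,(1+R)}=\frac{2\arctan\sqrt{R(0)}}{\kappa\mu_n}.$$
A solution cannot leave an equilibrium $z^*$, because $(z-z^*)^Tr(z)\ge0$ by Lemma 4 with constant weights and $L=\infty$. Equality holds in the time bound for the trajectory of Lemma 7 with $m=n-1$. For that trajectory, $R(0)\to\infty$ as $\lambda_1=\lambda_2\to\infty$. ■

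## VI. Conclusion

For positive regularization parameters, the convergence theorem for the compact FLSA network has been strengthened to matching upper and lower bounds on its worst-case output error. In the maximum norm, and relative to the initial distance from the equilibria, this error decays like $(1+t)^{-1/2}$ until a time of order $n^2$. It then decays exponentially with the exact exponent $\mu_n$. For a general penalty matrix, the worst-case exponent of the state is determined by its square submatrices.

All bounds concern the continuous-time network, and the lower bounds use specially chosen signals. The maximum-norm estimate relies on the one-dimensional structure, in particular through Lemma 6. Whether a size-independent estimate of this kind holds on image grids is not settled here.
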